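# A Short Proof of Agnostic Learnability with $\{0,*,1\}$-valued and Real-valued Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long showed that a class of $\{0,*,1\}$-valued functions, with $*$ always counted as a mistake, is agnostically learnable exactly when its VC-dimension is finite. We give a short proof that uses no covers, one-inclusion graphs, boosting or compression. Its main step deduces from the ordinary Sauer-Shelah lemma and the binomial theorem that such a class cannot fit random labels. The proof bounds the expected excess error on $m$ examples by $O(\sqrt{d\ln(em/d)/m})$, where $d$ is the dimension, improving the original $O((d/m)^{1/3})$. It also yields Long's sufficient condition for learning real-valued functions, at the same scale.

## 1 Introduction

An agnostic learner must predict almost as accurately as the best member of a given comparison class. Long [15] studied comparison classes whose members may answer $*$, or "don't know", and are charged a mistake when they do. Halfspaces that abstain near their boundaries are an example. His main theorem says that finite VC-dimension characterizes learnability in this model. Uniform convergence can fail even in dimension zero, so the textbook proof does not apply.

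The known proofs are indirect. Long takes a learner for the noise-free case [4], based on the one-inclusion graph [10], builds small covers from it, and finishes by symmetrization. Alon, Hanneke, Holzman and Moran [2] boost the one-inclusion learner into a sample compression scheme. They also construct covers of quasipolynomial size, which can take the place of Long's. Hopkins, Kane, Lovett and Mahajan [12] give a short reduction to the noise-free case, for which a learner must still be supplied. Daskalakis and Golowich [8] combine random walks on the one-inclusion graph with boosting. Most recently, Zou [20] obtained the optimal sample complexity by chaining over the covers of [3], which are themselves built from compression schemes.

In this paper, we prove the theorem directly, in two steps. First, the best member of the class gets little more than half of a randomly labelled sample right. Second, flipping the labels of a real sample one at a time must therefore raise the minimum number of mistakes at a certain rate, and this rate measures the accuracy of an explicit prediction rule.

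Our contribution is the proof of the first step, a count of a few lines that is new as far as we know. The second step is a discrete version of an argument of Zou [20]. Predicting by comparing two minimum errors goes back to Cover [7] (see also [6]), and Kothari and Livni [14] use a similar interpolation between real and random labels. Our learner is deterministic. Its rate is better than that of [15], but a factor $\sqrt{\ln(em/d)}$ short of the optimal rate of [20].

Finally, we apply the result to real-valued hypotheses and recover the other main theorem of [15].

## 2 Characterizing agnostic learnability with $\{0,*,1\}$-valued hypotheses

### 2.1 Definitions

Let $F$ be a nonempty set of functions from $X$ to $\{0,*,1\}$. A finite set $Z\subseteq X$ is *shattered* if every function from $Z$ to $\{0,1\}$ is the restriction of a member of $F$. The supremum of the sizes of shattered sets is $\mathrm{VCdim}(F)$.

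A *sample* is a finite sequence of *examples* $(x,y)\in X\times\{0,1\}$. For a distribution $P$ on examples, let
$$\mathrm{er}_P(h)=\mathbf{Pr}_{(x,y)\sim P}(h(x)\ne y),\qquad \mathrm{opt}_P(F)=\inf_{f\in F}\mathrm{er}_P(f).$$
When labels and hypotheses take values in $[0,1]$, we put $\mathrm{er}_P(h)=\mathbf{E}|h(x)-y|$ instead. The two definitions agree on binary values. As in [15], we take for granted the measurability of the quantities that appear.

A *learning strategy* assigns a hypothesis $h:X\to\{0,*,1\}$ to each sample. Call $F$ *agnostically learnable* if some strategy has the following property. For all $\epsilon,\delta>0$ there is an $n$ such that, for every $P$, its hypothesis on $n$ independent examples from $P$ has error at most $\mathrm{opt}_P(F)+\epsilon$ with probability at least $1-\delta$.

For a sample $S=((x_1,y_1),\dots,(x_m,y_m))$, let
$$L(S)=\min_{f\in F}|\{i:f(x_i)\ne y_i\}|.$$
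This integer does not depend on the order of $S$, and flipping one label changes it by at most one. Finally, let
$$\Phi_d(m)=\sum_{i=0}^d\binom mi,\qquad \rho_d(m)=\sqrt{\frac{\ln\Phi_d(m)}{2m}}.$$
We have $\Phi_0(m)=1$, and $\Phi_d(m)\le(em/d)^d$ for $1\le d\le m$. Thus $\rho_d(m)\to0$ as $m\to\infty$.

### 2.2 Overview of the technical issues

Without $*$'s, a class of dimension $d$ has at most $\Phi_d(m)$ behaviors on $m$ points, and a union bound shows that none of them fits random labels well. With $*$'s, there may be exponentially many behaviors. Filling in the $*$'s does not restore the bound: even for $d=1$, this can require superpolynomially many $\{0,1\}$-valued functions [2].

We therefore count the *subsets of the sample* that some member of $F$ labels perfectly. For a fixed subset, only the behaviors with no $*$ on that subset matter, and the usual bound applies to these. So few subsets are labelled perfectly, on average. But one large such subset would supply many, since all of its subsets are labelled perfectly too.

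Expanding an exponential moment over subsets is a device familiar from proofs of Chernoff bounds [13]. The passage from that moment to an expectation is as in Massart's lemma for finite classes [16].

We will use Hoeffding's inequalities [11]. If $W$ is the average of $k$ independent $[0,1]$-valued random variables, then for all real $s$ and all $\eta>0$,
$$\mathbf{E}\,e^{s(W-\mathbf{E}W)}\le e^{s^2/(8k)},\qquad \mathbf{Pr}(|W-\mathbf{E}W|>\eta)\le2e^{-2k\eta^2}.\tag{1}$$
For one fair bit, the first of these says that $(1+e^s)/2\le e^{s/2+s^2/8}$.

### 2.3 The counting lemma

Our only combinatorial tool is the Sauer-Shelah lemma for binary vectors. For completeness we include Pajor's proof [17].

**Lemma 1 ([18, 19]).** *If $V\subseteq\{0,1\}^k$ shatters no set of more than $d$ coordinates, then $|V|\le\Phi_d(k)$.*

**Proof:** We show by induction that $V$ shatters at least $|V|$ sets, the case $k=0$ being clear. Split $V$ into two parts according to the last coordinate. A set $J\subseteq\{1,\dots,k-1\}$ shattered by either part is shattered by $V$. If both parts shatter $J$, then $V$ also shatters $J\cup\{k\}$. So $V$ shatters at least as many sets as the sum of the numbers shattered by its parts. □

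**Lemma 2.** *Suppose $\mathrm{VCdim}(F)\le d$. Fix $x_1,\dots,x_m\in X$, not necessarily distinct, and let $\sigma_1,\dots,\sigma_m$ be independent fair bits. Then*
$$\mathbf{E}\,L((x_1,\sigma_1),\dots,(x_m,\sigma_m))\ge m/2-m\rho_d(m).$$

**Proof:** Call $I\subseteq\{1,\dots,m\}$ *consistent* if $(\sigma_i)_{i\in I}$ belongs to
$$V_I=\{(f(x_i))_{i\in I}:f\in F\}\cap\{0,1\}^I.$$
Coordinates shattered by $V_I$ index distinct points shattered by $F$. By Lemma 1, $I$ is therefore consistent with probability at most $\Phi_d(m)2^{-|I|}$.

The largest consistent set has size $M=m-L$, and all of its subsets are consistent. So for $\lambda>0$, two uses of the binomial theorem give
$$\mathbf{E}\big[(1+\lambda)^M\big]\le\mathbf{E}\sum_{I\text{ consistent}}\lambda^{|I|}\le\Phi_d(m)\sum_I(\lambda/2)^{|I|}=\Phi_d(m)(1+\lambda/2)^m.$$
Put $1+\lambda=e^s$, so that $1+\lambda/2\le e^{s/2+s^2/8}$. By Jensen's inequality,
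$$\mathbf{E}M\le\frac m2+\frac{\ln\Phi_d(m)}s+\frac{ms}8.$$
The infimum of the right side over $s>0$ is $m/2+m\rho_d(m)$. □

### 2.4 Learning

**Theorem 1 ([15, Theorem 2]).** *Agnostic learnability of $F$ is equivalent to $\mathrm{VCdim}(F)<\infty$.*

For a sample $S$ and a bit $c$, define the hypothesis $h_{S,c}$ as follows. Given $x$, append $(x,0)$ to $S$, and separately append $(x,1)$. Predict the label that gives the smaller value of $L$, and predict $c$ in case of a tie.

Let $S^j$ be $S$ with its first $j$ labels flipped. If $S$ has $m-1$ examples, its *candidates* are the $2m$ hypotheses $h_{S^j,c}$ with $0\le j<m$ and $c\in\{0,1\}$. One of them is good.

**Theorem 2.** *Suppose $\mathrm{VCdim}(F)\le d$ and $m\ge1$. For every $P$ there are $j\in\{0,\dots,m-1\}$ and $c\in\{0,1\}$ such that*
$$\mathbf{E}_{S\sim P^{m-1}}\,\mathrm{er}_P(h_{S^j,c})\le\mathrm{opt}_P(F)+\rho_d(m).$$

**Proof:** Write $\mu_{j,c}$ for the left side, and let $\mu=\min_{j,c}\mu_{j,c}$. Let $a_j$ be the expected value of $L$ on $m$ independent examples from $P$, of which $j$ have had their labels flipped. By symmetry, it does not matter which $j$ positions are flipped. Since $L$ is at most the number of mistakes of any fixed $f\in F$, we have $a_0\le m\,\mathrm{opt}_P(F)$.

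For any example $(x,y)$, the difference
$$L(S^j,(x,1-y))-L(S^j,(x,y))$$
is $1$, $0$ or $-1$ according as neither, one or both of $h_{S^j,0}$ and $h_{S^j,1}$ err on $(x,y)$. Taking expectations,
$$a_{j+1}-a_j=1-\mu_{j,0}-\mu_{j,1}\le1-2\mu.$$
Hence $a_j\le m\,\mathrm{opt}_P(F)+j(1-2\mu)$ for $0\le j\le m$.

Now flip each of the $m$ labels independently with probability $1/2$, and let $J$ be the number of flips. The resulting labels are independent fair bits, independent of the instances. By Lemma 2, and since $\mathbf{E}J=m/2$,
$$m/2-m\rho_d(m)\le\mathbf{E}\,a_J\le m\,\mathrm{opt}_P(F)+m/2-m\mu.$$
Rearranging gives $\mu\le\mathrm{opt}_P(F)+\rho_d(m)$. □

A good candidate can be found by the standard method of repeating and testing [9]. We state it for $[0,1]$-valued labels and hypotheses, so that it also serves in Section 3.

**Lemma 3.** *Let $H$ map each sample of size $t$ to a list of at most $N$ functions from $X$ to $[0,1]$, and suppose $\mathbf{E}_{S\sim P^t}\min_{h\in H(S)}\mathrm{er}_P(h)\le\mu$. Pool the lists from $k$ independent samples, and return the first member with least empirical error on $k$ further examples. For every $\eta>0$, the result has error at most $\mu+3\eta$, except with probability at most*
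$$(1+\eta)^{-k}+2kNe^{-2k\eta^2}.$$

**Proof:** We may assume $\mu\le1$. By Markov's inequality, one list has no member of error at most $\mu+\eta$ with probability at most $\mu/(\mu+\eta)\le1/(1+\eta)$. So the pool has no such member with probability at most $(1+\eta)^{-k}$. By (1), all empirical errors in the pool are within $\eta$ of the true errors, except with probability $2kNe^{-2k\eta^2}$. When they are, the selection costs at most a further $2\eta$. □

**Proof (for Theorem 1):** Suppose $d=\mathrm{VCdim}(F)$ is finite. Given $n\ge 1$ examples, let $m=\lfloor\sqrt n\rfloor$ and apply Lemma 3 to the lists of candidates, with $t=m-1$, $k=m$ and $N=2m$. This strategy uses $m^2\le n$ examples and does not depend on $\epsilon$ or $\delta$. By Theorem 2, its error is at most $\mathrm{opt}_P(F)+\rho_d(m)+3\eta$, except with probability $(1+\eta)^{-m}+4m^2e^{-2m\eta^2}$. Take $\eta=\epsilon/4$. For large $n$, regardless of $P$, we have $\rho_d(m)\le\eta$ and the failure probability is at most $\delta$.

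The converse is the usual argument [5]. Suppose the dimension is infinite, and fix any strategy and sample size $n$. Choose a shattered set $Z$ with $|Z|>2n$ and a uniformly random $g:Z\to\{0,1\}$. Let $P_g$ be uniform on the graph of $g$, so that $\mathrm{opt}_{P_g}(F)=0$. With probability at least $1/2$ a test point is absent from the sample, and its label is then a fair bit independent of the prediction. So for some $g$ the expected error is at least $1/4$. Learning with $\epsilon=\delta=1/10$ would make it at most $1/5$. □

### 2.5 The rate

Theorem 3 of [15] bounds the excess probability of a mistake on the $n$th example, after seeing $n-1$ others, by $O((d/n)^{1/3})$. A single list of candidates gives this and more.

**Theorem 3.** *Let $d=\mathrm{VCdim}(F)<\infty$, $n\ge2$ and $m=\lfloor n/2\rfloor$. There is a deterministic strategy whose hypothesis $\hat h$ on $n-1$ independent examples from any $P$ satisfies*
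$$\mathbf{E}\,\mathrm{er}_P(\hat h)-\mathrm{opt}_P(F)\le4(d/n)^{1/3}.$$
*If $1\le d\le m$, the left side is at most $\sqrt{2d\ln(em/d)/m}$.*

**Proof:** If $d=0$, predict $1$ at $x$ exactly when some $f\in F$ has $f(x)=1$. Since no point is shattered, this is correct whenever any member of $F$ is. If $d>m$, the claimed bound exceeds $1$. So assume $1\le d\le m$.

Form the candidates from $m-1$ examples, and let $\hat h$ be the first one with least empirical error $\widehat{\mathrm{er}}$ on the next $m$. Condition on the candidates, and let $D$ be the maximum over them of $\mathrm{er}_P(h)-\widehat{\mathrm{er}}(h)$. By Jensen's inequality and (1), $e^{s\mathbf{E}D}\le2m\,e^{s^2/(8m)}$ for all $s>0$, so $\mathbf{E}D\le\sqrt{\ln(2m)/(2m)}$.

Every candidate $h$ satisfies $\mathrm{er}_P(\hat h)\le\widehat{\mathrm{er}}(h)+D$. Taking the one from Theorem 2, and using $\ln(2m)\le d\ln(em/d)$, we get
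$$\mathbf{E}\,\mathrm{er}_P(\hat h)-\mathrm{opt}_P(F)\le\rho_d(m)+\sqrt{\frac{\ln(2m)}{2m}}\le\sqrt{\frac{2d\ln(em/d)}m}.$$
Since $\ln(eu)\le3u^{1/3}$ for $u\ge1$, and $m\ge n/3$, this is at most $\sqrt6\,(3d/n)^{1/3}\le4(d/n)^{1/3}$. □

## 3 Real-valued hypotheses

Now let labels, hypotheses and the members of $F$ take values in $[0,1]$. For a threshold $r$ and a margin $\gamma>0$, let $\psi_{r,\gamma}(f)$ equal $1$ where $f\ge r+\gamma$, equal $0$ where $f\le r-\gamma$, and equal $*$ elsewhere. Following [1, 15], put
$$\psi_{r,\gamma}(F)=\{\psi_{r,\gamma}(f):f\in F\},\qquad \mathrm{fatV}_F(\gamma)=\sup_r\mathrm{VCdim}(\psi_{r,\gamma}(F)).$$
Call $F$ *agnostically learnable to within $\epsilon$* if some strategy meets the requirement of Section 2.1 for this $\epsilon$ and every $\delta>0$.

**Theorem 4 ([15, Theorem 4]).** *If $\mathrm{fatV}_F(\gamma)<\infty$ for some $\gamma\in(0,\epsilon)$, then $F$ is agnostically learnable to within $\epsilon$.*

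We average binary predictions over a grid of thresholds, as in [4], and try all labellings of all subsamples, as in [12].

### 3.1 Finite lists

**Lemma 4.** *Let $d=\mathrm{fatV}_F(\gamma)<\infty$, and let $m$ and $b$ be positive integers. There is a map $H$ from samples of size $m-1$ to lists of at most $3^{mb}$ hypotheses such that, for every $P$,*
$$\mathbf{E}_{S\sim P^{m-1}}\min_{h\in H(S)}\mathrm{er}_P(h)\le\mathrm{opt}_P(F)+\gamma+1/b+\rho_d(m).$$

**Proof:** Let $R=\{1/b,2/b,\dots,1\}$. For $r\in R$, let $H_r(S)$ consist of the rules $h_{U,c}$ for the class $\psi_{r,\gamma}(F)$, where $c\in\{0,1\}$ and $U$ is any subsequence of the instances of $S$ with any binary labels. Then $|H_r(S)|\le2\cdot3^{m-1}\le3^m$. Let $H(S)$ consist of all averages $\frac1b\sum_{r\in R}h_r$ with $h_r\in H_r(S)$.

Fix $f\in F$ and put $g_r=\psi_{r,\gamma}(f)$. Say that $h_r$ has a *conflict* at $x$ if $g_r(x)\ne*$ and $h_r(x)\ne g_r(x)$. Choose $h_r\in H_r(S)$ to minimize the probability $q_r$ of a conflict under $P$. We claim that $\mathbf{E}q_r\le\rho_d(m)$.

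Let $p=\mathbf{Pr}(g_r(x)\ne*)$. The claim is trivial if $p=0$. Otherwise, let $Q$ be the distribution of $(x,g_r(x))$ given $g_r(x)\ne*$, so that $\mathrm{er}_Q(g_r)=0$. Let $K$ count the instances of $S$ at which $g_r\ne*$. Given $K$, these instances, labelled by $g_r$, form a sample from $Q^K$, and $H_r(S)$ contains all of its candidates. Theorem 2 gives
$$\mathbf{E}(q_r\mid K)\le p\,\rho_d(K+1)\le p\sqrt{\frac{\ln\Phi_d(m)}{2(K+1)}}.$$
Since $K$ is binomial with parameters $m-1$ and $p$,
$$\mathbf{E}\frac1{K+1}=\frac{1-(1-p)^m}{mp}\le\frac1{mp}.$$
Jensen's inequality now gives $\mathbf{E}q_r\le\sqrt p\,\rho_d(m)$, proving the claim.

Let $h=\frac1b\sum_rh_r$. If there are no conflicts at $x$, then $h_r(x)=1$ for $r\le f(x)-\gamma$ and $h_r(x)=0$ for $r\ge f(x)+\gamma$, so $|h(x)-f(x)|\le\gamma+1/b$. Each conflict adds at most $1/b$ to this bound. By the triangle inequality,
$$\mathrm{er}_P(h)\le\mathrm{er}_P(f)+\gamma+\frac1b+\frac1b\sum_{r\in R}q_r.$$
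Take expectations over $S$. Since $H$ does not depend on $f$, we may then take the infimum over $f\in F$. □

### 3.2 Learning

**Proof (for Theorem 4):** Let $d=\mathrm{fatV}_F(\gamma)$ and $\eta=(\epsilon-\gamma)/5$. Fix $b$ and $m$ with $1/b\le\eta$ and $\rho_d(m)\le\eta$. Given $n\ge m$ examples, apply Lemma 3 to the lists of Lemma 4, with $t=m-1$ and $k=\lfloor n/m\rfloor$. The resulting error is at most
$$\mathrm{opt}_P(F)+\gamma+5\eta=\mathrm{opt}_P(F)+\epsilon,$$
except with probability $(1+\eta)^{-k}+2k\,3^{mb}e^{-2k\eta^2}$. This bound does not depend on $P$ and tends to zero as $n\to\infty$. □
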